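\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\BQP}{\mathsf{BQP}}
\newcommand{\BPP}{\mathsf{BPP}}

\title{\textbf{Contextuality and the classical hardness\\ of encoding an inductive bias}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear conservation laws on a label space have been proposed as an inductive bias suited to quantum learning models, because of their link to contextuality. Whether classical models can encode the same bias at tractable cost was left open. We answer this question for generative models whose exponentially many labels are constrained by a network of local homogeneous laws. The answer is a dichotomy, and contextuality is the dividing line. For every law, a simple quantum circuit makes any classical model obey the network to tolerance $\delta$, in $O(1/\delta)$ steps and with no loss of accuracy. If the laws are noncontextual, a classical random walk does the same job in polynomial time. If even one law is contextual, the task is $\BQP$-hard, and black-box classical methods need exponentially many queries. For the three-player zero-sum law, we construct data on which an unconstrained classical model and a law-abiding quantum model are both $99\%$ accurate, while law-abiding classical models cannot efficiently reach $51\%$ unless $\BQP=\BPP$. The hardness survives inverse-polynomial errors in total variation. To prove this, we show how to run any quantum computation so that no amplitude ever exceeds the uniform one by more than a polynomial factor.
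\end{abstract}

\section{Introduction}
Knowing that data has some structure is only useful if the structure can be built into a model at reasonable cost. For symmetries this is usually easy, since one can average the model over random transformations. If quantum computers are to offer machine learning a new kind of inductive bias, there should be structures for which a comparable construction exists on a quantum computer and not on a classical one.

Bowles, Wright, Farkas, Killoran and Schuld \cite{bowles} proposed a candidate: linear conservation laws on the labels, such as the rule that the expected payoffs in a three-player game of rock, paper, scissors sum to zero. They recognised such a law as an operational equivalence in the sense of generalised contextuality \cite{spekkens} and proved that it limits the expressivity of noncontextual models. In their numerics, a quantum model that encodes the law outperformed its classical surrogates \cite{schreiber}. They did not claim a quantum advantage. The main question they left open is whether classical models can usefully encode such laws with tractable resources, possibly for larger label dimension. With a few labels, a classical model can simply solve the equations, so the question is really one of scale.

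Other work does not settle it. Contextuality is necessary for speed-up in certain models of computation \cite{howard,schmid}, and it has been connected to memory advantages in sequence models and automata \cite{gao,anschuetz,teo,prakash}. Learning separations have also been obtained by placing a hard function in the data \cite{liu,wang}. In these results the classical difficulty lies in reproducing the target behaviour. We ask about the cost of the bias itself: given a classical model that already predicts well, how hard is it to make that model obey the law?

We first define what it means for a law to be contextual (Section \ref{sec:laws}). We then pass from one game to a network of exponentially many, in which each player sits at a few tables (Section \ref{sec:networks}). Our main result (Section \ref{sec:main}) is a classification in the spirit of Schaefer's dichotomy for satisfiability \cite{schaefer}. Quantum models can encode every law efficiently. Assuming $\BQP\neq\BPP$, \emph{classical models can do so if and only if the law is noncontextual}. Invariance and sign equivariance fall on the easy side, and the zero-sum law of \cite{bowles} falls on the hard side.

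The two algorithms adapt known tools. The quantum one (Section \ref{sec:quantum}) is an eigenvalue filter \cite{lintong} built from Szegedy's walk \cite{szegedy}. We run it in one arm of an interferometer, so that the law holds for label probabilities and not only for amplitudes. It needs no bound on a condition number. The classical one (Section \ref{sec:classical}) is a weighted version of the random walk of Bravyi and Terhal \cite{bravyi}.

Most of the work is in the lower bound (Section \ref{sec:hard}). The closest earlier results concern linear systems. Sparse matrix inversion is $\BQP$-complete \cite{hhl}, local classical solvers exist for well-conditioned diagonally dominant systems but not for general ones \cite{akp}, and general systems reduce to very restricted equations \cite{kyng}. These results measure error in Euclidean or entrywise norms. The natural norm for a probabilistic model is total variation, and there the usual reduction breaks down: a model can discard a computation at negligible cost as soon as the state concentrates on a few basis vectors. We remove such bottlenecks with a random mask that keeps every gate local. The mask draws on the idea of shallow scrambling circuits \cite{shh}, and its analysis on random projections \cite{achlioptas,rakhshan}. Section \ref{sec:outlook} discusses the scope of the results.

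\tableofcontents

\section{Conservation laws and generalised contextuality}\label{sec:laws}
In this section we consider a single game and determine which laws allow for contextuality.

\subsection{Conservation laws}
A game has $m$ seats, and seat $k$ receives a payoff $Y^{(k)}=\pm1$. A \emph{multi-task model} takes an input $x$ and a seat $k$, and samples a payoff. Its behaviour on $x$ is the vector $u(x)\in[-1,1]^m$ of mean payoffs.

\begin{definition}[Conservation law]
A \emph{law} is a linear subspace $W\subseteq\R^m$, defined by rational equations, that is indecomposable: the seats cannot be split into two nonempty groups so that $W=W_1\oplus W_2$. A multi-task model \emph{encodes} $W$ if $u(x)\in W$ for all $x$.
\end{definition}

Indecomposability loses nothing, since a decomposable subspace is several laws side by side. Examples are invariance $u_1=u_2$, sign equivariance $u_1=-u_2$, and the zero-sum law
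\begin{equation}
Z_m=\{u\in\R^m : u_1+\dots+u_m=0\}.
\end{equation}
The rock, paper, scissors game of \cite{bowles} obeys $Z_3$.

\subsection{Noncontextual models}
We use the definition of \cite{bowles}. The preparations are the inputs $x$. The effects are the events $\mathbf{E}^k_y$ that task $k$ returns $y$, together with the certain and impossible events. Two mixtures of preparations are \emph{operationally equivalent} if no effect distinguishes them, and two mixtures of effects are operationally equivalent if no preparation does.

An ontological model assigns to each input a distribution $\mu_x$ over ontic states $\lambda$, and to each ontic state a vector $\xi(\lambda)\in[-1,1]^m$ of mean payoffs, such that $u(x)=\int\xi\,\mathrm{d}\mu_x$. It is noncontextual if equivalent mixtures of preparations have the same distribution over $\lambda$, and equivalent mixtures of effects have the same probability for every $\lambda$. A multi-task model is \emph{contextual} if it has no such ontological model.

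\subsection{Contextual laws}
\begin{definition}[Contextual law]
A law is \emph{contextual} if some multi-task model that encodes it is contextual.
\end{definition}

The main theorem of \cite{bowles} shows that $Z_3$ is contextual. A variant of the support argument in their Appendix B classifies all laws.

\begin{lemma}[Classification of contextual laws]\label{lem:dim}
A law $W$ is contextual if and only if $\dim W\geq2$.
\end{lemma}
\begin{proof}
Let $\dim W\leq1$. The closed convex hull of the behaviours of a model is a point or a segment. Take its endpoints as ontic states, and let $\mu_x$ be the unique weights that express $u(x)$ as a mixture of them. Equivalent mixtures of preparations have the same behaviour, and hence the same weights. Equivalent mixtures of effects are affine functions that agree on every $u(x)$, and hence at the endpoints. The model is noncontextual.

Let $\dim W\geq2$. The centrally symmetric polytope $W\cap[-1,1]^m$ has four distinct vertices $\pm p,\pm p'$. Consider the model with these four behaviours, and suppose that it has a noncontextual ontological model. Each equation $\sum_kc_ku_k=0$ of $W$, scaled so that $\sum_k|c_k|=1$, gives the operational equivalence
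\begin{equation}
\sum_{k:\,c_k\neq0}|c_k|\,\mathbf{E}^k_{\operatorname{sgn}c_k}\;\sim\sum_{k:\,c_k\neq0}|c_k|\,\mathbf{E}^k_{-\operatorname{sgn}c_k}.
\end{equation}
So every $\xi(\lambda)$ lies in the polytope. Since $p$ is a vertex, $\xi=p$ almost surely under $\mu_p$, and likewise for the other three. The distributions $\frac12(\mu_p+\mu_{-p})$ and $\frac12(\mu_{p'}+\mu_{-p'})$ therefore differ. But both mixtures have behaviour $0$ and are operationally equivalent, a contradiction.
\end{proof}

\section{Learning models on networks of games}\label{sec:networks}
We now increase the label dimension. All objects below may depend on an input $x$, which we suppress. Inner products and norms are unnormalised.

\subsection{Networks}
Fix a finite set $\Gamma$ of laws.

\begin{definition}[Network of games]
A \emph{$\Gamma$-network} of degree $\Delta$ consists of players $r\in[N]$ and tables $\tau$. Each table has a law from $\Gamma$, and each of its seats is either empty or occupied by a player. No table is entirely empty, and each player occupies at most $\Delta$ seats.
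\end{definition}

An empty seat has mean payoff zero. We write $W_\tau$ for the vectors in the law of $\tau$ that vanish on its empty seats, viewed as vectors on the occupied seats. For $u\in\R^N$, let $u_\tau$ list the entries of $u$ at those seats. We call $u$ \emph{conserved} if $u_\tau\in W_\tau$ for every table, and we define
\begin{equation}
\viol(u)=\sum_\tau\dist(u_\tau,W_\tau),
\end{equation}
where $\dist$ is Euclidean distance. A full $Z_3$ table, for instance, contributes $|u(r_1)+u(r_2)+u(r_3)|/\sqrt3$. The violation is a seminorm, and $\viol(u)\leq\Delta\|u\|_1$.

The number of players may be exponentially large. A \emph{slot} is a pair $(r,j)\in[N]\times[\Delta]$, standing for the $j$th seat of player $r$. The network is specified by a classical circuit which, given a slot, either reports that it is unused or returns the law of its table and the slots seated there.

\subsection{Data and models}
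The \emph{data} are described by the true mean payoffs, which form a conserved vector $w\in[-1,1]^N$. A \emph{base model} is any classical multi-task model, for example a trained neural network. It is given as a circuit $A(r,\omega)\in\{\pm1\}$ with random seed $\omega$. Its means $a(r)=\E_\omega A(r,\omega)$ need not be conserved.

The models into which we encode the bias are generative. They output a player together with a payoff.

\begin{definition}[Joint model, violation and score]
A \emph{joint model} is a distribution $\mathcal{P}$ on labels $(r,y)\in[N]\times\{\pm1\}$. Its payoff vector is
\begin{equation}
v(r)=\mathcal{P}(r,+1)-\mathcal{P}(r,-1).
\end{equation}
Its \emph{violation} is $\viol(v)$, and its \emph{score} on data $w$ is $\ip{v}{w}$.
\end{definition}

Zero violation is a set of linear identities among label probabilities, which is the form of bias considered for joint models in \cite[Section 6]{bowles}. A model within total variation distance $\eta$ of one with zero violation has violation at most $2\Delta\eta$. The score measures accuracy: $y$ agrees with an independently drawn true payoff of $r$ with probability $(1+\ip vw)/2$. A multi-task model becomes a joint model, with $v=a/N$, by drawing $r$ uniformly. Lower bounds for joint models therefore apply to multi-task models too.

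\section{Inductive bias and the limits of classical encoding}\label{sec:main}

\subsection{Summary of main result}
Returning a fair coin satisfies every law. A useful encoding must also keep what the model has learned.

\begin{problem}[Encoding a conservation law]\label{prob}
Given a $\Gamma$-network, a base model and a tolerance $\delta\in(0,1)$, sample from a joint model such that
\begin{equation}
\viol(v)\leq\delta\qquad\text{and}\qquad|\ip{v}{w}-\ip{a/N}{w}|\leq\delta\quad\text{for all conserved }w\in[-1,1]^N.
\end{equation}
\end{problem}

We call an algorithm for this problem an \emph{encoder}. It is \emph{efficient} if it runs in time polynomial in $1/\delta$ and in the sizes of the two given circuits.

\begin{theorem}[Contextuality decides the cost of a bias]\label{thm:main}
Fix a finite set $\Gamma$ of laws and a degree $\Delta\geq5$.
\begin{enumerate}[(i)]
\item There is an efficient quantum encoder. It makes one coherent call to the base model and $O(1/\delta)$ calls to the network.
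\item If every law in $\Gamma$ is noncontextual, there is an efficient classical encoder. It makes $O(1/\delta^4)$ calls.
\item If some law in $\Gamma$ is contextual, there is no efficient classical encoder unless $\BQP=\BPP$. Unconditionally, a classical encoder that uses the base model as a black box needs $2^{\Omega(\delta^{-1/2})}$ calls to it.
\end{enumerate}
\end{theorem}

Some assumption in the first half of (iii) is unavoidable, since by (i) an efficient classical simulation of quantum circuits would give a classical encoder. Theorem \ref{thm:hard} strengthens (iii): it is already hard to keep any noticeable part of the score.

\subsection{Linking conservation laws to polynomial filters}
Both encoders apply a polynomial of one matrix. Define an isometry $J$ from players to slots by $(Ju)(r,j)=u(r)/\sqrt\Delta$. Let $\Pi$ be the orthogonal projector on the space of slots that projects the slots of each table $\tau$ onto $W_\tau$ and fixes the unused slots. Put
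\begin{equation}
K=J^{\mathsf T}\Pi J,\qquad 0\leq K\leq I.
\end{equation}

\begin{lemma}[Filtering]\label{lem:filter}
Let $p$ be a real polynomial with $p(1)=1$, and let $u=p(K)a/N$. Every conserved $w$ satisfies $p(K)w=w$ and $\ip uw=\ip{a/N}{w}$. Moreover,
\begin{equation}
\viol(u)\leq\Delta\max_{0\leq\lambda\leq1}\sqrt{1-\lambda}\,|p(\lambda)|.
\end{equation}
\end{lemma}
\begin{proof}
For any vector $f\in\R^N$,
\begin{equation}
\sum_\tau\dist(f_\tau,W_\tau)^2=\Delta\|(I-\Pi)Jf\|_2^2=\Delta\ip{f}{(I-K)f}.
\end{equation}
So $K$ fixes the conserved vectors, and the first claim follows because $K$ is symmetric. There are at most $\Delta N$ tables, so Cauchy--Schwarz gives $\viol(u)\leq\Delta\sqrt N\,\|(I-K)^{1/2}u\|_2$. The bound now follows from $\|a\|_2\leq\sqrt N$.
\end{proof}

\section{Encoding any law into a quantum model}\label{sec:quantum}
Here we prove Theorem \ref{thm:main}(i). On the space of slots, consider the walk operator
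\begin{equation}
U=(2JJ^{\mathsf T}-I)(2\Pi-I).
\end{equation}
The factor $2JJ^{\mathsf T}-I$ acts only on the index $j$. To apply $2\Pi-I$, reversibly convert a slot into a table and a seat number, apply one of finitely many fixed reflections to the seat number, and convert back. This takes $O(1)$ calls to the network.

For an integer $L\geq1$, the quantum model works as follows.
\begin{enumerate}
\item Draw a seed $\omega$ and a uniform $\ell\in\{0,\dots,L-1\}$ classically.
\item Prepare a control qubit in $\ket+$ and the uniform superposition over slots.
\item If the control is $1$, apply the phase $A(r,\omega)$ and then $U^\ell$.
\item Measure $\sigma_x$ on the control to obtain $y$, and measure the player $r$.
\end{enumerate}

\begin{theorem}[Quantum encoding]\label{thm:quantum}
This model has violation at most $\Delta/L$. On all data $w$ it has exactly the score of the base model, and $\|Nv-w\|_2\leq\|a-w\|_2$.
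\end{theorem}
\begin{proof}
The two arms of the interferometer hold the real unit vectors
\begin{equation}
\phi_0=N^{-1/2}J\mathbf 1,\qquad\phi_1=N^{-1/2}U^\ell JA(\cdot,\omega).
\end{equation}
The label $(r,y)$ has probability $\frac14\sum_j(\phi_0(r,j)+y\,\phi_1(r,j))^2$. Taking the difference over $y$ leaves $\sum_j\phi_0(r,j)\phi_1(r,j)$. After averaging over $\omega$ and $\ell$,
\begin{equation}
v=\frac1{NL}\sum_{\ell=0}^{L-1}M_\ell\,a,\qquad M_\ell=J^{\mathsf T}U^\ell J.
\end{equation}
Since $(2JJ^{\mathsf T}-I)J=J$, we have
\begin{equation}
(U+U^{-1})J=2JJ^{\mathsf T}(2\Pi-I)J=2J(2K-I).
\end{equation}
Hence $M_{\ell+1}+M_{\ell-1}=2M_\ell(2K-I)$, with $M_0=I$ and $M_1=2K-I$. This is the Chebyshev recursion, so $v=p_L(K)a/N$ with
\begin{equation}
p_L(\cos^2\theta)=\frac1L\sum_{\ell=0}^{L-1}\cos2\ell\theta.
\end{equation}
We have $p_L(1)=1$, and summing the geometric series gives $|\sin\theta\;p_L(\cos^2\theta)|\leq1/L$. Lemma \ref{lem:filter} gives the violation and the score. Finally $Nv-w=p_L(K)(a-w)$, and $|p_L|\leq1$ on $[0,1]$.
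\end{proof}

Taking $L=\lceil2\Delta/\delta\rceil$ leaves room to compile the circuit into a finite gate set, and proves Theorem \ref{thm:main}(i).

\section{Encoding noncontextual laws into a classical model}\label{sec:classical}
We now prove Theorem \ref{thm:main}(ii). By Lemma \ref{lem:dim}, each $W_\tau$ is either zero or spanned by a unit vector $c$. This lets us apply $K$ by a weighted random walk whose weights do not grow on average.

One step from player $r$ chooses a uniformly random slot of $r$, and produces a new player $r'$ and a factor $F$:
\begin{itemize}
\item If the slot is unused, set $r'=r$ and $F=1$.
\item If its table has $W_\tau=\{0\}$, set $r'=r$ and $F=0$.
\item Otherwise the slot is seat $i$ of a table with unit vector $c$. Choose seat $i'$ with probability $c_{i'}^2$, let $r'$ be its occupant, and set $F=c_i/c_{i'}$.
\end{itemize}
For all $f\in\R^N$ and all nonnegative $g\in\R^N$,
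\begin{equation}\label{eq:walk}
\E[Ff(r')\mid r]=(Kf)(r),\qquad\sum_r\E[F^2g(r')\mid r]\leq\sum_rg(r).
\end{equation}
The identity holds because the projector onto $W_\tau$ has entries $c_ic_{i'}$. For the inequality, a table of the third kind with occupants $r_{i'}$ contributes
\begin{equation}
\frac1\Delta\sum_i\sum_{i':\,c_{i'}\neq0}c_i^2\,g(r_{i'})\leq\frac1\Delta\sum_{i'}g(r_{i'}).
\end{equation}
So each slot of a player $r$, used or not, accounts for at most $g(r)/\Delta$.

Start from a uniform player $r$ and take $L$ steps. Let $X$ be the product of the factors, multiplied by one output of the base model at the final player. Iterating \eqref{eq:walk} gives
\begin{equation}
\E[X\mid r]=(K^La)(r),\qquad\E X^2\leq1.
\end{equation}

It remains to turn this estimator into a sampler. Draw $L$ independent pairs $(r_i,X_i)$ and put $\Sigma=\sum_i|X_i|$. Output $(r_i,\operatorname{sgn}X_i)$ with probability $|X_i|/\max(L,\Sigma)$, and with the remaining probability output a uniformly random label. With $L$ in place of $\max(L,\Sigma)$, the formula for the payoff vector would give exactly $u=K^La/N$. Therefore
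\begin{equation}
\|v-u\|_1\leq\E\max(\Sigma/L-1,\,0)\leq L^{-1/2},
\end{equation}
because $\Sigma/L$ has mean at most $1$ and variance at most $1/L$.

Since $(1-\lambda)\lambda^{2L}\leq1/(2L)$ on $[0,1]$, Lemma \ref{lem:filter} gives
\begin{equation}
\viol(v)\leq\Delta(2L)^{-1/2}+\Delta L^{-1/2},
\end{equation}
and the score changes by at most $L^{-1/2}$. The choice $L=\lceil(2\Delta/\delta)^2\rceil$ solves Problem \ref{prob} with $O(L^2)$ calls, with room to round the rational probabilities. \qed

\section{Outperforming classical models on contextual laws}\label{sec:hard}
Throughout this section $W$ is a fixed contextual law, and constants may depend on $W$. Our goal is the following theorem.

\begin{theorem}[Every contextual law is $\BQP$-hard to encode]\label{thm:hard}
There is a constant $c_W>0$ with the following property. Let $\mathcal{L}\in\BQP$, and let $\varepsilon\in(0,1)$ be a constant or an inverse polynomial in the input length. A randomised classical polynomial-time reduction maps each string $x$ to a $\{W\}$-network of degree $5$, a base model, an inverse-polynomial tolerance $\delta\leq\varepsilon$, and a classical polynomial-time test. With probability at least $0.99$, there are data $w$ such that:
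\begin{enumerate}[(a)]
\item The base model has score at least $c_W$. If $W=Z_3$, its score is at least $1-\varepsilon$.
\item Given samples from any joint model with violation at most $\delta$ and score at least $\varepsilon$, the test decides whether $x\in\mathcal{L}$ with probability at least $0.99$.
\end{enumerate}
\end{theorem}

Take $W=Z_3$ and $\varepsilon=0.02$. The base model is then $99\%$ accurate, and so is the quantum model of Theorem \ref{thm:quantum}. Any model that obeys the law to tolerance $\delta$ and is $51\%$ accurate reveals the outcome of a quantum computation, whatever its architecture and however it was trained.

\subsection{Computing with a contextual law}
A \emph{program} on $q$ bits is a sequence $G_1,\dots,G_T$ of linear maps on $\R^{\{0,1\}^q}$, each of one of three kinds:
\begin{itemize}
\item a \emph{signed permutation} of the coordinates, given with its inverse by classical circuits;
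\item a \emph{butterfly}, which applies $(u_1,u_2)\mapsto(u_1+u_2,u_2-u_1)$ to every pair of coordinates that differ only in a chosen bit;
\item a \emph{halving}, which multiplies by $\frac12$.
\end{itemize}
Given $h_0$ with entries $\pm1$, the \emph{trajectory} of the program is $h_t=G_th_{t-1}$. It is \emph{bounded} if $\|h_t\|_\infty\leq1$ for all $t$. Put $\sigma_t=2^{-q}\|h_t\|_2^2$ and $\sigma=\min_t\sigma_t$. Each step is a multiple of an orthogonal map, so these numbers do not depend on $h_0$, and
\begin{equation}\label{eq:conformal}
G_t^{\mathsf T}G_t=(\sigma_t/\sigma_{t-1})\,I.
\end{equation}
We always begin a program with $T_0\geq T/2$ identity steps, which we call the \emph{padding}.

\begin{lemma}[A law-abiding model follows the program]\label{lem:network}
There are constants $C\geq1$ and $c_W>0$ such that every program can be converted in polynomial time into a $\{W\}$-network of degree $5$, whose players include a layer $\{(t,z):z\in\{0,1\}^q\}$ for each $t=0,\dots,T$. For every bounded trajectory there are data $w$ such that:
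\begin{enumerate}[(a)]
\item A fixed base model that reads at most one entry of $h_0$ per call has score at least $c_W$. If $W=Z_3$, its score is at least $1-C(T-T_0)/T_0$.
\item Let $\varepsilon>0$ and $\delta=\varepsilon\sigma/(CT)$. If a joint model has score at least $\varepsilon$ and violation at most $\delta$, then $\ip{v_T}{h_T}\geq\delta$, where $v_t$ is the restriction of $v$ to layer $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{An adder.} Choose a set $\mathcal I$ of seats such that the restriction $W\to\R^{\mathcal I}$ is a bijection. By Lemma \ref{lem:dim}, $|\mathcal I|\geq2$. Every other coordinate is a linear combination of those in $\mathcal I$. If each involved at most one of them, $W$ would decompose. So some seat $k\notin\mathcal I$ depends on two seats $i,j\in\mathcal I$, with coefficients $\alpha,\beta\neq0$.

Leave the other seats of $\mathcal I$ empty, and put fresh players in all seats outside $\mathcal I\cup\{k\}$. The table then imposes $u_k=\alpha u_i+\beta u_j$ on three players and determines the values of the fresh ones. Use three such tables, the first with seat $j$ empty and the second with seat $i$ empty, to impose
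\begin{equation}
u_1=\alpha u_1',\qquad u_2=\beta u_2',\qquad u_3=\alpha u_1'+\beta u_2'.
\end{equation}
This \emph{adder} enforces exactly $u_3=u_1+u_2$ on its three terminals, which determine all its other players. Each terminal occupies one seat. Leaving the seat of $u_3$ empty gives a \emph{negation}.

\emph{The network.} Step $t$ consists of identical gadgets attached to the players, or pairs of players, of layer $t-1$.
\begin{itemize}
\item For a signed permutation, negate each input twice in succession. One of the two results, chosen according to the required sign, is the appropriate player of layer $t$.
\item For a halving, introduce an output player, negate it twice to make a copy, and require by an adder that the output and its copy sum to the input.
\item For a butterfly, negate both inputs $u_1,u_2$. Apply one adder to $(u_1,u_2)$ and another to $(u_2,-u_1)$.
\end{itemize}
A player occupies at most two seats in the gadget that creates it and at most three as an input to the next, so the degree is at most $5$.

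Let $R_t$ be the set of players created at step $t$, which includes layer $t$. The tables of this step are satisfied exactly when $v|_{R_t}=E_tv_{t-1}$, for a linear map $E_t$ whose layer-$t$ part is $G_t$. Let $\delta_t$ be the contribution of these tables to $\viol(v)$. There is a constant $C_0\geq1$ such that $|R_t|\leq C_02^q$ and
\begin{equation}\label{eq:gadget}
\|E_tu\|_\infty\leq C_0\|u\|_\infty,\qquad\|v|_{R_t}-E_tv_{t-1}\|_1\leq C_0\delta_t,\qquad E_t^{\mathsf T}E_t=\kappa_tI,\quad\kappa_t\leq C_0.
\end{equation}
The first bound holds because there are only three finite gadgets. For the second, the residual on one gadget is a linear map that vanishes wherever the seminorm $\viol$ does, so it is bounded by a constant multiple of that seminorm. The third is immediate for gadgets with one input. For a butterfly, the two negations contribute a multiple of $u_1^2+u_2^2$ to the squared norm. If $Q$ is the quadratic form contributed by an adder, the two adders contribute $Q(u_1,u_2)+Q(u_2,-u_1)=\operatorname{tr}(Q)(u_1^2+u_2^2)$.

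\emph{Part (a).} Let $g$ be the conserved vector that equals $h_t$ on layer $t$. Then $1\leq\|g\|_\infty\leq C_0$, and we set $w=g/\|g\|_\infty$. On layer $0$ and in the padding, each entry of $g$ is a known constant times one entry of $h_0$. The base model returns the sign of that entry when it is nonzero, and a fair coin for all other players. Since $N\leq2C_0T2^q$, its score is at least $T_02^q/(C_0N)\geq1/(4C_0^2)=:c_W$.

For $Z_3$ we have $\alpha=\beta=-1$, and every entry of $g$ is, up to sign, an entry of some $h_t$. So $w=g$, and $|w|=1$ throughout the padding. The score is then the fraction of players in layer $0$ and the padding, which is at least $1-C_0(T-T_0)/T_0$.

\emph{Part (b).} Define the overlaps $o_t=\ip{v_t}{h_t}/\sigma_t$. By \eqref{eq:conformal}, $\ip{G_tv_{t-1}}{h_t}=\sigma_to_{t-1}$. Because the trajectory is bounded,
\begin{equation}\label{eq:drift}
|o_t-o_{t-1}|\leq\frac{\|v_t-G_tv_{t-1}\|_1\,\|h_t\|_\infty}{\sigma_t}\leq\frac{C_0\delta_t}{\sigma}.
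\end{equation}
All overlaps are therefore within $C_0\delta/\sigma$ of $o_T$. By \eqref{eq:gadget}, the contribution $\ip{v|_{R_t}}{E_th_{t-1}}$ of $R_t$ to $\ip vg$ is within $C_0^2\delta_t$ of $\kappa_t\sigma_{t-1}o_{t-1}$. Put $S=1+\sum_{t=1}^T\kappa_t\sigma_{t-1}$, so that $1\leq S\leq2C_0T$. Summing over layer $0$ and all steps gives
\begin{equation}
\varepsilon\leq\ip vg\leq S\,(o_T+C_0\delta/\sigma)+C_0^2\delta,
\qquad\text{and so}\qquad
o_T\geq\frac{\varepsilon}{2C_0T}-\frac{2C_0^2\delta}{\sigma}.
\end{equation}
With $C=8C_0^3$ we obtain $o_T\geq\varepsilon/(4C_0T)$, and hence $\ip{v_T}{h_T}\geq\sigma o_T\geq\delta$.
\end{proof}

Programs can run any circuit made of Hadamard gates and signed permutations. A butterfly followed by a sign flip is $\sqrt2$ times a Hadamard gate, and we halve after every second such gate. Suppose that the circuit, applied to $h_0$, never produces an entry larger than $\Lambda/2$ in magnitude, where $\Lambda$ is a power of two. Insert $\log_2\Lambda$ halvings between the padding and the circuit. The program then tracks the circuit up to a factor between $1/\Lambda$ and $2/\Lambda$, so its trajectory is bounded and $\sigma=\Lambda^{-2}$. We call this \emph{running the circuit at scale $\Lambda$}.

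\subsection{An unconditional separation}
We first prove the black-box bound in Theorem \ref{thm:main}(iii). As in Aaronson's Fourier problems \cite{aaronson}, the point is that few queries say little about a Fourier coefficient.

Let $h_0$ be uniformly random. Run $H^{\otimes q}$ at scale $\Lambda$, the least power of two with $\Lambda\geq4\sqrt q$, with padding such that $T=\Theta(q)$. The network does not depend on $h_0$. Each entry produced by the circuit is a weighted sum of independent signs with variance one. By Hoeffding's inequality, the trajectory is bounded except with probability $2q2^qe^{-2q}$, which is at most $2^{-q}$ for large $q$.

Take $\varepsilon=c_W/2$ in Lemma \ref{lem:network}, so that $\delta=\Theta(q^{-2})$ and $\delta\leq\varepsilon$. When the trajectory is bounded, an encoder with this tolerance has score at least $\varepsilon$, and hence $\ip{v_T}{h_T}\geq\delta$. In all cases $|\ip{v_T}{h_T}|\leq2^{q/2}$. Averaging over $h_0$,
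\begin{equation}
\E\ip{v_T}{h_T}\geq\delta/2-2^{-q/2}.
\end{equation}
Suppose that a classical encoder makes at most $k$ calls to the base model, and so reads at most $k$ entries of $h_0$. Given its coins and the entries it has read, its output is fixed and the other entries of $h_0$ are unbiased. Each $h_T(z)$ is a combination of the entries of $h_0$ with coefficients at most $2^{-q/2}$ in magnitude. Therefore $\E\ip{v_T}{h_T}\leq k2^{-q/2}$, and
\begin{equation}
k\geq\delta\,2^{q/2-1}-1=2^{\Omega(\delta^{-1/2})}.
\end{equation}
For a general small tolerance, use the largest $q$ whose $\delta$ is at least that tolerance. \qed

\subsection{Flattening a quantum computation}
An arbitrary circuit cannot be run in this way. If it takes the all-ones vector to a multiple of a basis vector, it needs scale $\Lambda\geq2^{q/2}$. This is a real obstruction. That layer has exponentially smaller $\ell_1$ norm than the first, so a model can set it and all later layers to zero with negligible violation. We therefore rewrite the circuit so that its state always stays spread out.

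Consider $n$ logical qubits with basis labels $e=(e_1,\dots,e_n)$. Let $B$ be a power of two. Add registers $b_0,\dots,b_n$ of dimension $B$, each in uniform superposition, for a total of $q=n+(n+1)\log_2B$ qubits. For $j=1,\dots,n$, let $D_j$ be the diagonal gate whose entries $d_j(b_{j-1},e_j,b_j)$ are independent uniform signs. The \emph{mask} is
\begin{equation}
V=H^{\otimes q}D_1\cdots D_n,
\end{equation}
with the Hadamard gates applied in the order $b_0,e_1,b_1,\dots,e_n,b_n$. For a real vector $\psi$ on the logical qubits, put
\begin{equation}
\psi^\sharp=2^{q/2}\,V\big(\psi\otimes\ket+^{\otimes(q-n)}\big).
\end{equation}

\begin{lemma}[Flattening]\label{lem:flat}
Consider a circuit of $M$ gates on $n$ qubits, each a Hadamard gate or a signed permutation on at most three qubits. Let $\psi_0=\ket+^{\otimes n},\psi_1,\dots,\psi_M$ be its successive states, and let $\eta$ be any further real vector. For some $B=\mathrm{poly}(n,M)$, one can construct from the signs, in polynomial time, a circuit of Hadamard gates and signed permutations that maps the all-ones vector to $\psi_M^\sharp$. With probability at least $0.99$ over the signs:
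\begin{enumerate}[(a)]
\item no entry ever exceeds $6B^4$ in magnitude during this circuit;
\item $\|\psi_0^\sharp\|_\infty\leq2\sqrt B$ and $\|\eta^\sharp\|_\infty\leq2\sqrt B\,\|\eta\|_2$.
\end{enumerate}
Each entry of $\psi_0^\sharp$ is classically computable in polynomial time.
\end{lemma}

\begin{proof}
\emph{Masked states are flat.} Fix $\psi$ and $z\in\{0,1\}^q$. Then
\begin{equation}
\psi^\sharp(z)=B^{-(n+1)/2}\sum_{b,e}(-1)^{z\cdot(b,e)}\,\psi(e)\prod_{j=1}^nd_j(b_{j-1},e_j,b_j).
\end{equation}
Absorb the factors of $(-1)^{z\cdot(b,e)}$ that involve $b_{j-1}$ and $e_j$ into $d_j$. The resulting signs $d_j'$ are still independent and uniform. Define $\zeta_0(b_0,e)=B^{-1/2}\psi(e)$ and
\begin{equation}\label{eq:recursion}
\zeta_j(b_j,e_{j+1},\dots,e_n)=\frac1{\sqrt B}\sum_{b_{j-1},e_j}d_j'(b_{j-1},e_j,b_j)\,\zeta_{j-1}(b_{j-1},e_j,\dots,e_n).
\end{equation}
Then $\|\zeta_0\|_2=\|\psi\|_2$ and $\psi^\sharp(z)=\sum_{b_n}\pm\zeta_n(b_n)$, with signs determined by $z$.

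Each step of \eqref{eq:recursion} is a random projection with fresh signs. By Lemma \ref{lem:jl} in the appendix, it multiplies the squared norm by at most $1+1/n$, except with probability $\exp(-B/8n^2)$. If all $n$ steps succeed, then
\begin{equation}\label{eq:flat}
\|\zeta_j\|_2\leq2\|\psi\|_2\quad\text{for all }j,\qquad|\psi^\sharp(z)|\leq2\sqrt B\,\|\psi\|_2.
\end{equation}
Let $B$ be the least power of two with $(M+2)\,2^q\,n\exp(-B/8n^2)\leq0.01$. Since $q=O(n\log B)$, this $B$ is polynomial in $n$ and $M$. With probability at least $0.99$, \eqref{eq:flat} holds for every $z$ and for each of $\psi_0,\dots,\psi_M,\eta$. We assume this from now on. It gives (b).

\emph{Putting on the mask.} The new circuit first applies $V$ to the all-ones vector, which gives $\psi_0^\sharp$. The gates $D_j$ leave all entries equal to $\pm1$. Once the Hadamard gates on $b_0,e_1,\dots,b_{j-1},e_j$ have been applied, each entry has the form
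\begin{equation}
\pm\sqrt B\;2^{(n-j)/2}\,\zeta_j(b_j,e_{j+1},\dots,e_n),
\end{equation}
where $\zeta_j$ is computed for $\psi_0$ and for the values of the transformed registers. For $\psi_0$, the vector $\zeta_j$ does not depend on $e_{j+1},\dots,e_n$. The entry is therefore at most $\sqrt B\,\|\zeta_j\|_2\leq2\sqrt B$ in magnitude. The same independence lets us evaluate \eqref{eq:recursion} on vectors of length $B$, which computes $\psi_0^\sharp(z)$ in polynomial time.

\emph{Computing under the mask.} The new circuit then applies $VGV^{-1}$ for each logical gate $G$, passing through $\psi_1^\sharp,\dots,\psi_M^\sharp$. Let $D_G$ be the product of the $D_j$ over the logical qubits $j$ on which $G$ acts. Let $H_G$ be the product of the Hadamard gates on their registers $b_{j-1},e_j,b_j$. All other factors of $V$ cancel, so
\begin{equation}
VGV^{-1}=H_G\,D_G\,G\,D_G\,H_G.
\end{equation}
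This is a circuit on at most $3+6\log_2B$ qubits.

We have found checkpoints, both while putting on the mask and afterwards, at which all entries are at most $2\sqrt B$. Every other intermediate vector arises from the preceding checkpoint by an orthogonal map on a subsystem of dimension at most $8B^6$. By Cauchy--Schwarz its entries are at most $\sqrt{8B^6}\cdot2\sqrt B\leq6B^4$, which is (a).
\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}
We use the universality of Hadamard and Toffoli gates \cite{shi,aharonov}, with standard error reduction, in the following form. For $\mathcal L\in\BQP$, one can compute from $x$ in polynomial time a circuit $\mathcal C$ of Hadamard, NOT and Toffoli gates such that measuring the first qubit of $\mathcal C\ket{0^n}$ decides $x\in\mathcal L$ with error at most $4^{-|x|}$.

Apply Lemma \ref{lem:flat} to the circuit $H^{\otimes n}\mathcal C^{-1}\sigma_z^{(1)}\mathcal CH^{\otimes n}$, with $\eta$ defined by
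\begin{equation}
\psi_M=s\,\psi_0+\eta,\qquad\|\eta\|_2\leq2\cdot2^{-|x|},
\end{equation}
where $s=-1$ if $x\in\mathcal L$ and $s=1$ otherwise. The construction does not need to know $s$ or $\eta$. Run the flattened circuit on $h_0=\mathbf 1$ at scale $\Lambda=16B^4$, with polynomially long padding such that $C(T-T_0)/T_0\leq\varepsilon$. With probability at least $0.99$ the conclusions of Lemma \ref{lem:flat} hold, and the trajectory is bounded.

Lemma \ref{lem:network} supplies the network, the data, the base model and the inverse-polynomial tolerance $\delta=\varepsilon/(CT\Lambda^2)$. It also proves (a).

For (b), consider a joint model with violation at most $\delta$ and score at least $\varepsilon$. Lemma \ref{lem:network} gives $\ip{v_T}{h_T}\geq\delta$. Since $h_T=\sqrt{\sigma_T}\,\psi_M^\sharp$ and $\sigma_T\leq1$, we have $\ip{v_T}{\psi_M^\sharp}\geq\delta$. Using $\|v_T\|_1\leq1$,
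\begin{equation}
s\,\ip{v_T}{\psi_0^\sharp}\geq\delta-\|\eta^\sharp\|_\infty\geq\delta-4\sqrt B\,2^{-|x|}\geq\delta/2
\end{equation}
for all but finitely many $x$, whose answers can be hard-wired.

The test maps a label $(r,y)$ to $y\,\psi_0^\sharp(z)$ if $r=(T,z)$, and to $0$ otherwise. This quantity is efficiently computable, is at most $2\sqrt B$ in magnitude, and has mean $\ip{v_T}{\psi_0^\sharp}$. The sign of its average over $O(B/\delta^2)$ samples equals $s$ with probability at least $0.99$. \qed

\medskip
Finally, take $\varepsilon=c_W/2$. An efficient classical encoder would sample from a model with violation at most $\delta$ and score at least $c_W-\delta\geq\varepsilon$. The test would then place $\mathcal L$ in $\BPP$. This completes the proof of Theorem \ref{thm:main}.

\section{Outlook}\label{sec:outlook}
Contextuality was proposed in \cite{bowles} as a guide to inductive biases that favour quantum models. For networks of homogeneous conservation laws, the guide turns out to be exact. A noncontextual law leaves at most one free quantity at each table, and a random walk can carry it from player to player. A contextual law leaves at least two, which is enough to build interference.

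The scope of this statement matters. Contextuality here is a property of the law, and we do not claim that every contextual model is hard to simulate. The hard networks are constructed for the purpose. Our encoders produce generative models, which choose the player they report on, and we do not give an encoder that answers for a player chosen by the user. The tolerance must also shrink for hardness to appear: at fixed $\delta$, the filter $p_L(K)$ involves only a bounded neighbourhood of each player, which a classical algorithm can explore.

Three questions seem natural.
\begin{enumerate}[i]
\item What is the classification for affine laws, such as constant-sum games, and for payoffs with more than two values?
\item Do networks of conservation laws that occur in practice, for example in chemistry or logistics, fall on the hard side?
\item The circuit of Section \ref{sec:quantum} has no trainable parameters and wraps an arbitrary classical model. Does training the classical model through this circuit reduce the amount of data it needs?
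\end{enumerate}

\appendix
\section{A tail bound for random projections}
The following is the standard estimate for random sign matrices \cite{achlioptas}, in the vector-valued form used in Lemma \ref{lem:flat}.

\begin{lemma}\label{lem:jl}
Let $f_i$ be finitely many vectors in a Euclidean space with $\sum_i\|f_i\|_2^2=1$. Let $d(i,b)$, for $b\in[B]$, be independent uniform signs. For $0<\gamma\leq1$,
\begin{equation}
\Pr\Big[\frac1B\sum_{b}\Big\|\sum_id(i,b)f_i\Big\|_2^2>1+\gamma\Big]\leq\exp(-B\gamma^2/8).
\end{equation}
\end{lemma}
\begin{proof}
Let $X$ be a weighted sum of independent signs with variance one, and let $G$ be an independent standard Gaussian. For $0\leq\lambda<\frac12$,
\begin{equation}
\E\exp(\lambda X^2)=\E\exp(\sqrt{2\lambda}\,GX)\leq\E\exp(\lambda G^2)=(1-2\lambda)^{-1/2}.
\end{equation}
Written in coordinates, $\|\sum_id(i,b)f_i\|_2^2$ is a convex combination of such variables $X^2$. By convexity it obeys the same bound. The $B$ terms are independent, so Markov's inequality with $\lambda=\gamma/(2+2\gamma)$ bounds the probability by $\exp(-\frac B2(\gamma-\ln(1+\gamma)))$. Finally, $\gamma-\ln(1+\gamma)\geq\gamma^2/4$ on $[0,1]$.
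\end{proof}

\end{document}
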